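\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{A Short Proof That Direct Questions Improve List Experiment Estimates of Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
List experiments protect respondents' privacy at a cost in precision. Aronow, Coppock, Crawford, and Green showed that a direct question recovers part of this cost: their combined estimator has strictly smaller asymptotic variance than the difference in means. This note gives a simpler proof under the same assumptions. By an exact identity, each estimator equals the true prevalence in the sample plus randomization noise from the subjects whose list answers it uses. One variance calculation therefore covers both estimators, and the comparison takes one line. The argument also gives the exact size of the gain and justifies Wald-type confidence intervals.
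\end{abstract}

\section{Introduction}

People who will not admit to a sensitive behavior may still be willing to include it in a total. The list experiment (Miller 1984; Imai 2011) exploits this by asking how many items on a list apply, with the sensitive item added for a random part of the sample. Aronow, Coppock, Crawford, and Green (2015), henceforth ACCG, also ask every subject directly. They take each ``Yes'' at face value and use list answers only from those who say ``No.'' Their main theorem, Proposition 3 in their paper and in this one, states that doing so strictly lowers the asymptotic variance.\footnote{Numbered results and proofs are cited from the arXiv versions listed in the references.}

The only proof I know of is the original one. It obtains the variance of the combined estimator from a formula for the variance of a product. It then expands the variance of the standard estimator into within-cell and between-cell terms for each treatment arm. The two expressions do not match term by term, so the second is minimized over a nuisance difference of means to produce a bound comparable with the first. One could instead pass through a third estimator, post-stratified on the direct answer. That route relies on the variance comparison for post-stratification, which rests on a similar expansion (Miratrix, Sekhon, and Yu 2013; Ding 2023, ch.~5). Chen, Liu, and Xu (2018) make a related comparison for online experiments, where units known to be unaffected by treatment are discarded.

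The proof below treats the two estimators as one estimator applied to two sets of subjects, and centers it at the unobserved sample prevalence. The two variances then have the same first term, and their second terms involve a single random variable. The product formula, the expansion by arm, and the minimization all drop out.

The tools come from the literature on covariate adjustment. The weighted average of potential outcomes in Lemma 1, and its role in the variance, appear in Wu and Gagnon-Bartsch (2018, eqs.~6, 7, 14, and 15). Writing a difference in means as an augmented inverse probability weighted average, as in Lemma 2, is also a familiar device (Robins, Rotnitzky, and Zhao 1994; Tsiatis et al.\ 2008); Wu and Gagnon-Bartsch (2018, sec.~4.1) give a leave-one-out version. My contribution is their use to shorten the proof of ACCG's theorem. Both lemmas are proved here, and no result of the papers above is assumed.

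\section{Setting and Identification}

The model is that of ACCG. Subjects $i=1,\dots,n$ are independent copies of $(W,X,Y,Z)$. The binary variables $X$, $Y$, and $Z$ record the sensitive behavior, the direct answer, and assignment to the longer list. The variable $W\in\{0,\dots,J\}$ counts the non-sensitive items that apply. The researcher observes $Y$, $Z$, and the reported count $V$, and wishes to estimate $\mu=\E[X]$. Write $\gamma=\Pr[Z=1]$ and $q=\Pr[Y=1]$.

\begin{assumption}[Monotonicity]
$Y\le X$.
\end{assumption}

\begin{assumption}[No Liars and No Design Effects]
$V=W+XZ$.
\end{assumption}

\begin{assumption}[Treatment Independence]
$Z$ is independent of $(W,X,Y)$.
\end{assumption}

\begin{assumption}[Non-degenerate Distributions]
$0<\gamma<1$, $0<q<1$, and $\Var[V\mid Z=z,Y=y]>0$ for all $z,y\in\{0,1\}$.
\end{assumption}

\noindent These assumptions are in force throughout. Define
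\[
H=\frac{Z}{\gamma}-\frac{1-Z}{1-\gamma}
\qquad\text{and}\qquad
A=W+(1-\gamma)X .
\]

\begin{lemma}\label{unit}
$HV=X+HA$. Moreover, for any square-integrable function $B$ of $(W,X,Y)$,
\[
\E[X+HB]=\mu
\qquad\text{and}\qquad
\Var[X+HB]=\mu(1-\mu)+\frac{\E[B^2]}{\gamma(1-\gamma)} .
\]
\end{lemma}

\begin{proof}
The difference $V-A$ is $\gamma X$ if $Z=1$ and $-(1-\gamma)X$ if $Z=0$, so $H(V-A)=X$. The rest holds because $H$ is independent of $(X,B)$, with $\E[H]=0$ and $\E[H^2]=1/(\gamma(1-\gamma))$.
\end{proof}

\noindent The choices $B=A$ and $B=(1-Y)A$ give $\mu=\E[HV]$ and $\mu=\E[Y+(1-Y)HV]$. These are the standard identification formula and that of ACCG.

\section{Estimation, Inference and Efficiency}

Let $D$ indicate that a subject's list answer is used, so that either $D=1$ for everyone or $D=1-Y$. Let $\overline V_z$ be the mean of $V_i$ over subjects with $D_i=1$ and $Z_i=z$. If there are no such subjects, it may be given any value in $[0,J+1]$. Put $\Delta=\overline V_1-\overline V_0$ and
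\begin{equation}\label{def}
\hat\mu_D=\frac1n\sum_{i=1}^n\bigl[(1-D_i)X_i+D_i\Delta\bigr].
\end{equation}
For $D=1$, this is the standard difference in means, $\hat\mu_S$. For $D=1-Y$, Monotonicity gives $(1-D)X=Y$, so it is ACCG's combined estimator, $\hat\mu=\overline Y+(1-\overline Y)\Delta$.

\begin{lemma}\label{exact}
Let $\hat a=(1-\gamma)\overline V_1+\gamma\overline V_0$. In every sample,
\begin{equation}\label{identity}
\hat\mu_D=\frac1n\sum_{i=1}^n\bigl[X_i+H_iD_i(A_i-\hat a)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Since $\overline V_1-\hat a=\gamma\Delta$ and $\overline V_0-\hat a=-(1-\gamma)\Delta$, summing within each arm gives
\[
\sum_i D_i\Delta=\sum_i D_iH_i(V_i-\hat a).
\]
Substitute this in \eqref{def} and use $H_iV_i=X_i+H_iA_i$.
\end{proof}

With $\hat a$ replaced by its limit, the summands in \eqref{identity} are independent and have the form treated in Lemma \ref{unit}. This gives both variances at once. The three propositions that follow are proved in the Appendix.

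\begin{prop}\label{variance}
For either choice of $D$,
\begin{equation}\label{var}
\lim_{n\to\infty}n\Var[\hat\mu_D]=\sigma_D^2
:=\mu(1-\mu)+\frac{\Pr[D=1]\,\Var[A\mid D=1]}{\gamma(1-\gamma)} .
\end{equation}
\end{prop}

The next result, which the efficiency theorem does not need, recovers ACCG's variance formula (their $\mu p$ is $q$) and the resulting intervals.

\begin{prop}\label{intervals}
Let $s_z^2=\Var[V\mid Z=z,Y=0]$. Then
\begin{equation}\label{obs}
\sigma_{1-Y}^2=\frac{q(1-\mu)^2}{1-q}+(1-q)\left[\frac{s_1^2}{\gamma}+\frac{s_0^2}{1-\gamma}\right].
\end{equation}
Form $\hat\sigma^2$ by replacing $\mu$, $q$, $\gamma$, and $s_z^2$ with $\hat\mu$, $\overline Y$, $\overline Z$, and the corresponding sample variances. The interval $\hat\mu\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ covers $\mu$ with probability tending to $1-\alpha$.
\end{prop}

The main theorem is now visible in \eqref{var}. The standard estimator pays for the whole variance of $A$, and the combined estimator pays only for the part within the ``No'' group.

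\begin{prop}\label{efficient}
Under Assumptions 1--4,
\[
\lim_{n\to\infty}n\Var[\hat\mu]<\lim_{n\to\infty}n\Var[\hat\mu_S].
\]
The two limits differ by exactly
\[
\frac{q\Var[V\mid Z=0,Y=1]+\Var\bigl[\E[A\mid Y]\bigr]}{\gamma(1-\gamma)} .
\]
\end{prop}

\section{Discussion}

The first term of \eqref{var} is the variance that a fully truthful survey would have. The second is the price of asking indirectly. A direct question lowers this price in two ways, which correspond to the two terms in Proposition \ref{efficient}. Subjects who confess no longer contribute noise, and those who remain are centered at their own mean of $A$.

Of the four positive cell variances required by Assumption 4, the efficiency proof uses only $\Var[V\mid Z=0,Y=1]>0$. If all four requirements are dropped, the weak inequality survives, with equality exactly when $A=\E[A]$ almost surely among those who confess. Like ACCG's theorem, these conclusions concern large samples and do not rank the estimators at a fixed $n$.

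\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aronow, P. M., A. Coppock, F. W. Crawford, and D. P. Green. 2015. ``Combining List Experiment and Direct Question Estimates of Sensitive Behavior Prevalence.'' \emph{Journal of Survey Statistics and Methodology} 3(1):43--66. arXiv:1312.1268.
\item Chen, N., M. Liu, and Y. Xu. 2018. ``Automatic Detection and Diagnosis of Biased Online Experiments.'' arXiv:1808.00114.
\item Ding, P. 2023. \emph{A First Course in Causal Inference}. arXiv:2305.18793.
\item Imai, K. 2011. ``Multivariate Regression Analysis for the Item Count Technique.'' \emph{Journal of the American Statistical Association} 106:407--416.
\item Miller, J. D. 1984. \emph{A New Survey Technique for Studying Deviant Behavior}. Ph.D. thesis, George Washington University.
\item Miratrix, L. W., J. S. Sekhon, and B. Yu. 2013. ``Adjusting Treatment Effect Estimates by Post-Stratification in Randomized Experiments.'' \emph{Journal of the Royal Statistical Society, Series B} 75:369--396.
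\item Robins, J. M., A. Rotnitzky, and L. P. Zhao. 1994. ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed.'' \emph{Journal of the American Statistical Association} 89:846--866.
\item Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu. 2008. ``Covariate Adjustment for Two-Sample Treatment Comparisons in Randomized Clinical Trials: A Principled Yet Flexible Approach.'' \emph{Statistics in Medicine} 27:4658--4677.
\item Wu, E., and J. A. Gagnon-Bartsch. 2018. ``The LOOP Estimator: Adjusting for Covariates in Randomized Experiments.'' \emph{Evaluation Review} 42:458--488. arXiv:1708.01229.
\end{list}

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{variance}}
\begin{proof}
Let $a=\E[A\mid D=1]$ and $\psi=X+HD(A-a)$. By Lemma \ref{exact},
\begin{equation}\label{split}
\sqrt n\,(\hat\mu_D-\mu)=\frac1{\sqrt n}\sum_i(\psi_i-\mu)-(\hat a-a)U_n,
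\qquad U_n=\frac1{\sqrt n}\sum_iH_iD_i .
\end{equation}
By Lemma \ref{unit}, the first term has mean zero and variance $\sigma_D^2$ for every $n$. It suffices to show that the second tends to zero in mean square.

The variable $\hat a$ is bounded, and by the law of large numbers it converges almost surely to $(1-\gamma)\E[W+X\mid D=1]+\gamma\E[W\mid D=1]=a$. Hence $\E[(\hat a-a)^4]\to0$. The $H_iD_i$ are independent with mean zero, so expanding the fourth power gives $\E[U_n^4]\le3\E[H^4]$. By Cauchy--Schwarz, $\E[(\hat a-a)^2U_n^2]\to0$.
\end{proof}

\subsection*{Proof of Proposition \ref{intervals}}
\begin{proof}
Take $D=1-Y$. From the definition of $\psi$,
\[
\E[\psi\mid Y,Z]=\E[X\mid Y]=1-(1-Y)\frac{1-\mu}{1-q}.
\]
By Lemma \ref{unit}, $\psi=Y+(1-Y)H(V-a)$, so $\Var[\psi\mid Y,Z]=(1-Y)H^2s_Z^2$. The law of total variance gives \eqref{obs}, which is positive by Assumption 4. By \eqref{split} and the central limit theorem, $\sqrt n(\hat\mu-\mu)$ converges in distribution to $\mathrm N(0,\sigma_{1-Y}^2)$. Every estimate entering $\hat\sigma^2$ is consistent, so Slutsky's theorem gives the coverage.
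\end{proof}

\subsection*{Proof of Proposition \ref{efficient}}
\begin{proof}
By \eqref{var} and the law of total variance,
\begin{align*}
\gamma(1-\gamma)\bigl(\sigma_1^2-\sigma_{1-Y}^2\bigr)
&=\Var[A]-(1-q)\Var[A\mid Y=0]\\
&=q\Var[A\mid Y=1]+\Var\bigl[\E[A\mid Y]\bigr].
\end{align*}
When $Y=1$, Monotonicity gives $A=W+1-\gamma$. Thus $\Var[A\mid Y=1]=\Var[V\mid Z=0,Y=1]$, which is positive by Assumption 4.
\end{proof}

\subsection*{Two Remarks on the Statement}

\emph{Conditioning on the number treated.} ACCG write probability limits, and their calculation treats $m=\sum_iZ_i$ as given. Propositions \ref{variance} and \ref{efficient} also hold in that reading. Since $\E[\psi\mid Z]=\mu$, the first term of \eqref{split} has variance, given $m$,
\[
\frac mn\Var[\psi\mid Z=1]+\frac{n-m}{n}\Var[\psi\mid Z=0],
\]
which tends to $\Var[\psi]=\sigma_D^2$ almost surely. The conditional mean square of the second term tends to zero in probability, by Markov's inequality. Hence $n\Var[\hat\mu_D\mid m]\to\sigma_D^2$ in probability.

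\medskip
\noindent\emph{Unbounded responses.} An item count is bounded, but $\E[W^2]<\infty$ is enough if empty means are set to a constant. Let $K_n$ be the conditional expectation of $(\hat a-a)^2$ given all the $D_i$ and $Z_i$, and let $n_z$ be the number of subjects averaged in $\overline V_z$. The formula for the variance of a sample mean gives $K_n\le C/(1+\min(n_0,n_1))$ for a constant $C$. So $K_n$ is bounded and tends to zero almost surely, and $\E[(\hat a-a)^2U_n^2]=\E[K_nU_n^2]\to0$ by Cauchy--Schwarz as before.

\end{document}
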